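# The Resolution of Low-Degree Tests for the Reed-Muller Sieve

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far local detection by low-degree polynomials can be extended for the full Reed-Muller Sieve, the $N\times\mathcal C$ sensing matrix with one chirp for every binary symmetric matrix of order $\log N$. The signal is noiseless, with random support, fixed entries $\pm1$, and sparsity $k=N^\kappa$ for a fixed $1/2<\kappa<1$. Let $\theta=\min\{\kappa^2,\,1-4(1-\kappa)^2\}$. Confining one signal entry to a region of density $\mathcal C^{-\theta+\epsilon}$ moves the mean of every polynomial of degree $o(\log N)$ by a vanishing fraction of its standard deviation. An adaptive search that sees only the peaks of such polynomials needs $\mathcal C^{\theta-o(1)}$ of them to find one entry. Quadratic tests attain both exponents, with one shape of region below $k=N^{3/5}$ and another above. For $\kappa\le3/5$ the density exponent is also found at degree $D=\gamma\log N$ with $\gamma<8\kappa-4$, where the extra degree has the effect of dividing $k$ by $2^{D/8}$. The lower bounds concern polynomial tests and not arbitrary algorithms.

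## I. Introduction

In compressed sensing a $k$-sparse vector $\alpha$ of length $\mathcal C$ is observed through $N$ measurements $f=\Phi\alpha$. When $\mathcal C$ is much larger than $N$, one would like to locate the support without visiting every position.

Calderbank, Howard and Jafarpour [1] introduced the Reed-Muller Sieve, a deterministic matrix for which a single quadratic form in $f$ tests a single position. They proposed this local detection as a way to form thumbnails and then zoom. They describe two regimes. For $k=O(\sqrt N)$ the chirp algorithm of [2] takes time $kN\log^2N$. At larger sparsity they test all $\mathcal C$ positions.

The first regime is fast because one Hadamard bin tests a whole region, containing a fraction $1/N$ of the positions. We ask how large a region can be tested once $k$ exceeds $\sqrt N$, and how many tests a search then requires. We consider the largest matrix in the family, for which $\mathcal C=N^{(\log N+1)/2}$. The coherence hypothesis of the recovery theorem in [1] excludes this matrix, so we prove the recovery guarantee that we need.

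For $k=N^\kappa$ with $1/2<\kappa<1$, random support, entries $\pm1$, and tests of degree $o(\log N)$, both questions are answered by
$$\theta(\kappa)=\begin{cases}1-4(1-\kappa)^2,&1/2<\kappa\le3/5,\\ \kappa^2,&3/5\le\kappa<1.\end{cases}$$
The coarsest thumbnail has $\mathcal C^{\theta+o(1)}$ cells, and a search that acts only on peaks needs $\mathcal C^{\theta+o(1)}$ tests. Degree two already achieves these exponents. Within this model the exhaustive search of [1] can be improved by a power of $\mathcal C$, and the power tends to zero as $\kappa\to1$. The cost is $N^{\Omega(\log N)}$ at every $\kappa>1/2$.

Building a quadratic form one row at a time is a familiar decoding strategy [2], [3], [4], and a recent comparison of decoders appears in [5]. Our algorithm is of this kind, and its purpose is to show that the lower bound is tight. The polynomial-time quadratic Goldreich-Levin algorithm of [6] returns a phase whose correlation is a fixed power of the optimum, which need not identify a column of the support. We know of no earlier determination of the size of a testable region or of the number of tests.

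Our two measures of evidence follow the low-degree method [7] and the statistical query model. The passage from average correlation in large sets to a bound on queries is due to Feldman et al. [8]. Two further ingredients are needed here.

The first is a bound, sharp in the exponent, on the average coherence inside an arbitrary set of columns. The same two-branch expression arises for linear spaces of symmetric matrices of bounded rank [9]. Sets in which all pairs are close are studied as Erdős-Ko-Rado sets in polar spaces [10], [11]. We must handle nonlinear sets in which only a tiny fraction of pairs are close, and we do so with a counting method of Alon and Rödl [12].

The second replaces Gaussian noise. In our model a column is masked only by the other $k-1$ columns. We prove a two-sided comparison between the variance of a polynomial and its gradient under this interference. We then deduce a tail bound by induction on the degree, in the manner of Kim and Vu [13].

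## II. Two Measures of Evidence

Let $m$ be odd, let $N=2^m$, and let $\mathcal S_n$ be the set of binary symmetric $n\times n$ matrices. The sieve has $\mathcal C=2^{m(m+1)/2}$ columns
$$\varphi_Q(x)=N^{-1/2}\,\imath^{\,xQx^\top},\qquad x\in\mathbb F_2^m,\quad Q\in\mathcal S_m,$$
with the exponent computed modulo 4. In the notation of [1], $\mathcal S_m=DG(m,\frac{m-1}2)$. Ranks are over $\mathbb F_2$ and logarithms are to base 2.

Fix $1/2<\kappa<1$ and put $k=\lceil N^\kappa\rceil$. The measurement is
$$f=\sum_{j=1}^k\alpha_j\varphi_{Q_j},$$
where the $\alpha_j\in\{\pm1\}$ are arbitrary fixed signs and the $Q_j$ are independent and uniform. The $Q_j$ are distinct except with probability $k^2/\mathcal C$. All statements are for large $m$ and are uniform in the signs.

A *test* is a real polynomial $P$ in the real and imaginary parts of the entries of $f$. We write $\sigma(P)$ for the standard deviation of $P(f)$. A *region* is a nonempty set $\mathcal F\subseteq\mathcal S_m$, and its *density* is $|\mathcal F|/\mathcal C$.

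- The *contrast* of $P$ on $\mathcal F$ is
$$\frac{\big|\mathbb E[P(f)\mid Q_1\in\mathcal F]-\mathbb EP(f)\big|}{\sigma(P)},$$
taken to be zero if $\sigma(P)=0$.
- A test of degree $D$ *peaks* if $|P(f)-\mathbb EP(f)|>m^{3D}\sigma(P)$.

A *peak search* chooses tests adaptively, possibly at random. If a test peaks, the search receives the value $P(f)$. Otherwise it learns only that there was no peak.

*Remark 1:* Some tolerance is needed for a count of tests to be meaningful, since $2N$ exact linear tests reveal $f$. At bounded degree our tolerance is a polylogarithmic multiple of the noise floor. Contrast involves no tolerance.

We use the following consequence of a theorem of Pinelis [14, Theorem 3.4].

**Proposition 1.** *Suppose a martingale in a Euclidean space starts at $0$, its increments have norm at most $a$, and their conditional second moments sum to at most $V$. Then its norm ever reaches $y$ with probability at most $2\exp\big(-y^2/(2V+2ay/3)\big)$.*

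## III. Coherence Within a Region

We begin with two standard facts. For an integer symmetric matrix $B$ and a binary vector $v$, squaring the Gauss sum gives
$$\big|\mathbb E_x\,\imath^{\,xBx^\top+2vx^\top}\big|^2\le\Pr_a[aB=0\bmod2]=2^{-\operatorname{rank}B}.\tag{1}$$
In particular $|\varphi_Q^\dagger\varphi_{Q'}|\le2^{-\operatorname{rank}(Q+Q')/2}$.

Second, the matrices in $\mathcal S_n$ that annihilate a given $s$-dimensional subspace form a rank-preserving copy of $\mathcal S_{n-s}$. There are at most $4\cdot2^{s(n-s)}$ such subspaces, so a uniform $Q\in\mathcal S_n$ satisfies
$$\Pr[\operatorname{rank}Q\le n-s]\le4\cdot2^{-s(s+1)/2}.\tag{2}$$

Let $n\le m$ and let $\mathcal F\subseteq\mathcal S_n$ be nonempty. For independent uniform $Q,Q'\in\mathcal F$ define
$$\mu_\ell(\mathcal F)=\mathbb E\,2^{-\ell\operatorname{rank}(Q+Q')}.$$
Give $\mathbb F_2^{2n}$ the symplectic form $[(x,y),(x',y')]=xy'^\top+x'y^\top$. The vectors of $L_Q=\{(x,xQ)\}$ are pairwise orthogonal, and $|L_Q\cap L_{Q'}|=2^{n-\operatorname{rank}(Q+Q')}$. Put
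$$\mathcal F_z=\{Q\in\mathcal F:z\in L_Q\},\qquad p(z)=|\mathcal F_z|/|\mathcal F|.$$
Then, summing over the $z$ with $p(z)>0$,
$$\sum_zp(z)=2^n,\qquad \mu_\ell(\mathcal F)=2^{-n}\sum_zp(z)^2\mu_{\ell-1}(\mathcal F_z).\tag{3}$$

**Lemma 1.** *Let $W\subseteq\mathbb F_2^{2n}$ have size $2^u>2^n$, and let $t\le n$. The number of ordered $t$-tuples of pairwise orthogonal vectors in $W$ is at most $2^{tn+(u-n)^2/2+O(m\log m)}$.*

*Proof:* Choose the vectors in turn, and let $A$ be the set of vectors in $W$ orthogonal to all earlier choices. Call $z\in A$ bad if $\sum_{w\in A}(-1)^{[z,w]}>|A|/m$. By Parseval's identity the squares of these sums, over all $z\in\mathbb F_2^{2n}$, total $2^{2n}|A|$. So the number of bad choices is at most
$$\min\{|A|,\ m^22^{2n}/|A|\}\le m2^n.$$
Any other choice multiplies $|A|$ by at most $\frac12(1+\frac1m)$. After $j$ such choices, $|A|\le3\cdot2^{u-j}$. Summing over the positions of the bad choices bounds the count by
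$$2^t\prod_{j=0}^{t-1}\max\{m2^n,\ 3\cdot2^{u-j}\},$$
which gives the claim. ∎

Define
$$H_n(r)=\max\Big\{\frac{r^2}2,\ \frac{rn}2-\frac{r^2}8\Big\}.$$
This function increases for $r\ge0$, and it equals $r^2/2$ when $r\ge4n/5$. Substitution gives
$$2^{H_m((2-2\kappa)m)}=\mathcal C^{1-\theta(\kappa)+o(1)}.\tag{4}$$

**Proposition 2.** *There is $K=2^{O(m\log m)}$ such that, for all real $0\le r\le n$ and all nonempty $\mathcal F\subseteq\mathcal S_n$,*
$$\mu_1(\mathcal F)\le2^{-r}+K\,2^{H_n(r)}/|\mathcal F|.$$

*Proof:* Since $\mu_1\le1$, it is enough to show that $\mu_1(\mathcal F)>2^{-r}$ implies $\log|\mathcal F|\le H_n(r)+O(m\log m)$.

By (3), $\sum p(z)^2>2^{n-r}\ge1$. The vectors with $p(z)\le2^{-n-1}$ contribute at most $1/2$ to this sum, and the others fall into $n+1$ dyadic ranges. Hence there is a set $W$, on which $p$ varies by a factor of at most 2, with $\sum_Wp^2\ge2^{n-r}/(2n+2)$. Write
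$$|W|=2^u,\qquad\sum_Wp=2^d,\qquad a=2d-u.$$
We have $\sum_Wp^2\le2\cdot2^a$ and $d\le\min\{u,n\}$, so
$$n-r-\log(4n+4)\le a\le d\le n.$$
If $d<2$ then $r\ge n-O(\log m)$, and the claim follows from $|\mathcal F|\le|\mathcal S_n|$. Otherwise put $t=\lfloor d\rfloor-2$.

The mean of $|L_Q\cap W|$ over $\mathcal F$ is $2^d$, and $|L_Q|=2^n$. So at least $2^{-n}|\mathcal F|$ matrices have $|L_Q\cap W|\ge2^{d-1}$. For each of them $L_Q\cap W$ contains at least $2^{(d-2)t}$ linearly independent ordered $t$-tuples.

If such a tuple lies in both $L_Q$ and $L_{Q'}$, its $x$-parts are independent and are annihilated by $Q+Q'$. It therefore lies in $L_Q$ for at most $|\mathcal S_{n-t}|$ matrices $Q$. With $I$ the number of pairwise orthogonal $t$-tuples in $W$, double counting gives
$$\log|\mathcal F|\le\log I+\tfrac12(n-d)^2-d^2+O(m).$$

If $u\le n$ we use $I\le2^{ut}$. Apart from the error term, the right side is at most
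$$\tfrac12(n-d)^2+(d-a)d,\qquad\text{where } a\le d\le\tfrac{n+a}2.$$
If $u>n$ we use Lemma 1. Apart from $O(m\log m)$, the right side is at most
$$\tfrac12(n^2-d^2)+\tfrac12(2d-a-n)^2,\qquad\text{where }\tfrac{n+a}2\le d\le n.$$
For fixed $a$ both expressions are convex in $d$. With $r'=n-a$, each takes the values $r'^2/2$ and $r'n/2-r'^2/8$ at the ends of its interval. Each is thus at most $H_n(r')$, and $0\le r'\le r+O(\log m)$. ∎

**Lemma 2.** *Let $\ell\ge0$ be an integer and let $0\le r\le n$. Then*
$$\mu_\ell(\mathcal F)\le2^{-\ell r}+\ell K\,2^{H_n(r)}/|\mathcal F|.\tag{5}$$
*If also $\ell\le r$ and $r-\ell\ge\frac45(n-\ell)$, then*
$$\mu_\ell(\mathcal F)\le4^\ell\,2^{(r-\ell)^2/2}\Big(2^{-r^2/2}+\frac{NK}{|\mathcal F|}\Big).\tag{6}$$

*Proof:* Both bounds hold for $\ell=0$, and we use induction. Inserting (5) for $\ell-1$ into (3) gives
$$\mu_\ell(\mathcal F)\le2^{-(\ell-1)r}\mu_1(\mathcal F)+(\ell-1)K\,2^{H_n(r)}/|\mathcal F|.$$
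Proposition 2 now yields (5).

For (6), note that either $L_Q\cap L_{Q'}=\{0\}$ or at least half of its vectors are nonzero. Hence
$$\mu_\ell(\mathcal F)\le2^{-\ell n}+2\cdot2^{-n}\sum_{z\ne0}p(z)^2\mu_{\ell-1}(\mathcal F_z).$$
For $z\ne0$, a translate of $\mathcal F_z$ lies in a copy of $\mathcal S_{n-1}$. The triple $(n-1,r-1,\ell-1)$ satisfies the hypotheses, so
$$\mu_\ell(\mathcal F)\le2^{-\ell n}+2\cdot4^{\ell-1}2^{(r-\ell)^2/2}\Big(2^{-(r-1)^2/2}\mu_1(\mathcal F)+\frac{NK}{|\mathcal F|}\Big).$$
The hypotheses imply $r\ge4n/5$. Proposition 2 therefore bounds $2^{-(r-1)^2/2}\mu_1(\mathcal F)$ by $2^{-r^2/2}+NK/|\mathcal F|$. Since $2^{-\ell n}\le2^{(r-\ell)^2/2-r^2/2}$, (6) follows. ∎

We can now state the property of the sieve on which the lower bounds rest.

**Theorem 1.** *Fix $\epsilon>0$. Suppose that $\rho\le1$ and that one of the following holds.*

- *(C1) $D\ge1$ and $\rho=(N/k)^D\,\mathcal C^{-\theta(\kappa)+\epsilon}$.*
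- *(C2) $\kappa\le3/5$, $D=\lfloor\gamma m\rfloor$ for a fixed $0<\gamma<8\kappa-4$, and $\rho=\mathcal C^{-\theta(\kappa-\gamma/8)+\epsilon}$.*

*Then $D=O(m)$ and $\rho\ge1/\mathcal C$. Moreover there is $\eta>0$, depending only on the fixed parameters, such that every region $\mathcal F$ of density at least $\rho$ satisfies*
$$\mathbb E_{Q,Q'\in\mathcal F}\,2^{-t\operatorname{rank}(Q+Q')/2}\le\big(N^{-\eta}k/N\big)^t,\qquad1\le t\le D.\tag{7}$$

*Proof:* The first two assertions are immediate. Put $\ell=\lceil D/2\rceil$ and $M=(N^{-\eta}k/N)^{2\ell}$. By Jensen's inequality it suffices to show that $\mu_\ell(\mathcal F)\le M$.

Under (C1) apply (5) with $r=(2-2\kappa+3\eta)m$, which is at most $m$ for small $\eta$. The first term is at most $M/2$. By (4) the second is at most $(k/N)^D\mathcal C^{-\epsilon+O(\eta)+o(1)}$, while $M\ge(k/N)^D\mathcal C^{-O(\eta)-o(1)}$. A small $\eta$ completes this case.

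Under (C2) apply (6) with $r=(2-2\kappa+3\eta)m+\ell/2$. For small $\eta$ we have $\ell\le r\le m$ and $r-\ell\ge\frac45m-\frac\ell2\ge\frac45(m-\ell)$. Also
$$NK\,2^{r^2/2}=\mathcal C^{1-\theta(\kappa-\gamma/8)+O(\eta)+o(1)}\le|\mathcal F|.$$
Hence $\mu_\ell(\mathcal F)\le2\big(4N^{-(2-2\kappa+3\eta)}\big)^\ell\le M$. ∎

## IV. The Zoom Algorithm

Let $V_d\subseteq\mathbb F_2^m$ be the span of the first $d$ unit vectors. The two branches of $H_n$ correspond to two kinds of *cell of level $d$*.

- For $\kappa\le3/5$ a cell consists of the matrices with prescribed first $d$ rows, and we put $U_d=\mathbb F_2^m$.
- For $\kappa>3/5$ a cell consists of the matrices with prescribed leading $d\times d$ block, and we put $U_d=V_d$.

Each cell has at most $N$ subcells at the next level, and cells of level $m$ are single matrices.

Let $R_d$ be the set of ordered pairs of distinct $x,x'\in U_d$, both of Hamming weight at least 2, with $x+x'\in V_d$. Define the real quadratic test
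$$P_{Q,d}(f)=\frac{N^2}{|R_d|}\sum_{(x,x')\in R_d}f(x)\overline{f(x')}\;\overline{\varphi_Q(x)}\varphi_Q(x').$$
It depends on $Q$ only through its cell. Up to scaling, it is the shift-and-multiply statistic of [1] restricted to the pairs in $R_d$.

Fix a small $\zeta>0$ and let $d_0$ be the least $d$ with $2^d|U_d|\ge k^2N^{4\zeta}$.

> **Algorithm 1: Zoom**
>
> 1. Test every cell of level $d_0$, and keep those with value above $3/4$.
> 2. For $d=d_0+1,\dots,m$, test the subcells of each kept cell. Replace the cell by its first subcell with value above $3/4$, or discard it if there is none.
> 3. Output the matrices that remain.

The next theorem is our main result. When $D=o(\log N)$ the factor $(N/k)^D$ is $\mathcal C^{o(1)}$, so (c) matches (a) and (d) matches (b).

**Theorem 2.** *Fix $1/2<\kappa<1$ and $\epsilon>0$, and let $f$ follow the model of Section II. There is $c>0$ such that the following hold for large $m$ and all $D\ge1$, with $\rho=(N/k)^D\mathcal C^{-\theta(\kappa)+\epsilon}$.*

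*(a) Every test of degree at most $D$ has contrast at most $N^{-c}$ on every region of density at least $\rho$.*

*(b) A peak search that uses at most $T$ tests of degree at most $D$, and then names one matrix, names a member of the support with probability at most $T\rho+k/\mathcal C$. This holds even if it knows the signs.*

*(c) There is a partition of $\mathcal S_m$ into at most $\mathcal C^{\theta(\kappa)+\epsilon}$ regions of equal size, each having a quadratic test of contrast at least $N^c$.*

*(d) For small enough $\zeta$, Algorithm 1 is a peak search that uses at most $\mathcal C^{\theta(\kappa)+\epsilon}$ tests and arithmetic operations. It outputs exactly the support with probability $1-o(1)$.*

The proof rests on the following theorem, which is established in Section V.

**Theorem 3.** *Let $D,\rho,\eta$ be as in Theorem 1, and let $P$ be a test of degree at most $D$.*

- *(E1) The contrast of $P$ is at most $N^{-\eta/4}$ on every region of density at least $\rho$.*
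- *(E2) $P$ peaks with probability at most $\mathcal C^{o(1)}\rho$.*
- *(E3) $\sigma(P)^2\le4(k/N)\,\mathbb E\|\nabla P(f)\|^2$.*

*Statements (E2) and (E3) also hold when one term is omitted from $f$.*

To analyze the algorithm we use Theorem 3 with $D=2$ and $\rho=(N/k)^2\mathcal C^{-\theta(\kappa)/2}$.

**Lemma 3.** *Let $d\ge d_0$ and $P=P_{Q,d}$.*

*(i) $P(\varphi_{Q'})=1$ if $Q'$ is in the cell of $Q$, and $P(\varphi_{Q'})\le\frac12+o(1)$ otherwise.*

*(ii) Let $h$ be $0$ or a fixed signed column, and let $f'$ be $f$ with at most one term omitted. Then $P(h+f')$ has mean $P(h)$ and standard deviation $O(N^{-\zeta})$.*

*Proof:* The first claim in (i) is clear. For the second, $R_d$ contains all but a fraction $o(1)$ of the pairs in $U_d$ with $x+x'\in V_d$. Write $x=(y,z)$ with $y\in\mathbb F_2^d$, and split $B=Q'-Q$ into blocks accordingly. Then
$$P(\varphi_{Q'})=\mathbb E_z\big|\mathbb E_y\,\imath^{\,yB_{11}y^\top+2yB_{12}z^\top}\big|^2+o(1),$$
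where $z=0$ if $U_d=V_d$. If $B_{11}\ne0$, then (1) bounds the average by $1/2$. Otherwise the cells are of the first kind and $B_{12}\ne0$, so the inner mean vanishes for at least half of all $z$.

For (ii), averaging over the off-diagonal entries of $Q$ shows that the entries of $\varphi_Q$ in rows of weight at least 2 have mean zero and are uncorrelated. This gives the mean.

Write $P(f)=f^\dagger Af$. The Hermitian matrix $A$ has $|R_d|\sim2^d|U_d|$ nonzero entries, each of modulus $N/|R_d|$, and at most $2^d$ of them lie in any row. Thus $\|A\|_F^2=N^2/|R_d|$ and $\|Ah\|^2=O(N/|U_d|)$. By (E3) the variance is at most
$$\frac{16k}N\Big(\|Ah\|^2+\frac kN\|A\|_F^2\Big)=O\Big(\frac k{|U_d|}+\frac{k^2}{|R_d|}\Big).$$
This is $O(N^{-2\zeta})$ because $|U_d|^2\ge2^d|U_d|\ge k^2N^{4\zeta}$. ∎

*Proof of Theorem 2:* For (a) and (b) we may assume $\rho\le1$, and we apply Theorems 1 and 3 with $\epsilon/2$ in place of $\epsilon$. Part (a) follows from (E1).

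For (b), fix the internal randomness of the search and answer every test with "no peak". This determines at most $T$ tests and one output, none of which depends on $f$. The real run can succeed only if one of those tests peaks or that output lies in the support. By (E2) these events have total probability at most $T\rho+k/\mathcal C$.

For (c), the starting level is $d_0=(2\kappa-1+4\zeta)m+O(1)$ for cells of the first kind and $d_0=(\kappa+2\zeta)m+O(1)$ for the second. The numbers of cells are $2^{d_0m-d_0(d_0-1)/2}$ and $2^{d_0(d_0+1)/2}$ respectively. In each case this is $\mathcal C^{\theta(\kappa)+O(\zeta)+o(1)}$. By Lemma 3 the test of a cell has mean 0, conditional mean 1, and standard deviation $O(N^{-\zeta})$.

For (d), the same estimates show that every value above $3/4$ is a peak. Each starting cell accounts for at most $mN$ tests, and each test costs $N^{O(1)}$ operations.

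Condition on $Q_j$. This fixes its starting cell and the subcells tested along the path to $Q_j$. Apply Lemma 3 and (E2) to the other $k-1$ terms of $f$. Except with probability $\mathcal C^{-\Omega(1)}$, each of these tests is within $o(1)$ of its value at $\varphi_{Q_j}$, and then the algorithm reaches $Q_j$. A union bound over $j$ shows that the whole support is output with probability $1-o(1)$.

It remains to exclude other outputs. For any $Q$,
$$P_{Q,m}(f)\le(1+o(1))\Big|\sum_j\alpha_jY_j\Big|^2,\qquad Y_j=\sum_{\mathrm{wt}(x)\ge2}\varphi_{Q_j}(x)\overline{\varphi_Q(x)}.$$
The $Y_j$ are independent, with mean zero and $\mathbb E|Y_j|^2\le1/N$. By (1), $|Y_j|\le2^{-\operatorname{rank}(Q+Q_j)/2}+(m+1)/N$.

Let $Y_j'=Y_j$ if this rank exceeds $m/4$, and $Y_j'=0$ otherwise. Then $|Y_j'|\le2N^{-1/8}$, and $|\mathbb EY_j'|\le\mathcal C^{-\Omega(1)}$ by (2). By Proposition 1, $|\sum_j\alpha_jY_j'|\le1/m$ for all $Q$, except with probability $\mathcal C\exp(-N^{\Omega(1)})$.

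By (2), with probability $1-o(1)$ all the matrices $Q_i+Q_j$ with $i\ne j$ have rank above $m/2$. Then for each $Q$ at most one $Y_j$ differs from $Y_j'$. If $Q$ is outside the support, that term has modulus at most $2^{-1/2}+o(1)$. Hence $P_{Q,m}(f)\le\frac12+o(1)$ and $Q$ is rejected. ∎

*Remark 2:* Part (a) remains true with any independent additive noise having finite moments. Averaging $P$ over the noise preserves the shift in the mean, and increases neither the degree nor the variance.

*Remark 3:* Part (b) places no limit on the work spent in choosing or evaluating a test. It is a bound on the number of tests, and it does not bound the running time of algorithms outside the peak model.

## V. The Masking of Evidence

This section proves Theorem 3. Regard $\mathbb C^N$ as $\mathbb R^{2N}$, with real inner product $\langle\cdot,\cdot\rangle$. Put $\psi=\mathbb E\varphi_Q$ and $X_Q=\varphi_Q-\psi$, and write $X$ for $X_Q$ with $Q$ uniform.

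The vector $\sqrt N\psi$ equals 1 in row 0, equals $(1+\imath)/2$ in rows of weight one, and vanishes elsewhere. Let $\mathcal V$ be the real space of vectors that vanish in row 0 and are real multiples of $1-\imath$ in rows of weight one. Then $X_Q\in\mathcal V$ and $\psi\perp\mathcal V$.

The covariance of $X$ on $\mathcal V$ is $I/(2N)$. Indeed, rows of weight one carry independent values $\pm(1-\imath)/(2\sqrt N)$. A row $x$ of larger weight has $\mathbb E\varphi_Q(x)^2=0$, and for every $x'\ne x$ it has $\mathbb E\varphi_Q(x)\varphi_Q(x')=\mathbb E\varphi_Q(x)\overline{\varphi_Q(x')}=0$.

Since $\|\psi\|^2\le N^{-1/2}$, (1) gives
$$|\langle X_Q,X_{Q'}\rangle|=\big|\operatorname{Re}\varphi_Q^\dagger\varphi_{Q'}-\|\psi\|^2\big|\le2\cdot2^{-\operatorname{rank}(Q+Q')/2}.\tag{8}$$
Set
$$b=m\sqrt{N/k},\qquad\beta=\sqrt{2N^{-\eta}k/N},\qquad\text{so that}\quad b\beta\le N^{-\eta/3}.$$
Tensors and linear maps carry the Hilbert-Schmidt norm. For a random vector $Y$ we write $\sigma(Y)^2=\mathbb E\|Y-\mathbb EY\|^2$.

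**Lemma 4.** *Let $1\le t\le D$, and let $A$ be a linear map of norm 1 from $\mathcal V^{\otimes t}$ to a Euclidean space.*

*(i) $\|\mathbb E_{Q\in\mathcal F}X_Q^{\otimes t}\|\le\beta^t$ whenever $\mathcal F$ has density at least $\rho$.*

*(ii) $\Pr[\|AX^{\otimes t}\|>4\beta^t]\le6\rho$.*

*(iii) $\mathbb E\|AX^{\otimes t}\|^2\le\beta^{2t}$.*

*(iv) If $t\ge2$, then $b^{t-1}\sigma(AX^{\otimes t})\le1/(10\sqrt N)$.*

*Proof:* The square of the norm in (i) is $\mathbb E_{Q,Q'\in\mathcal F}\langle X_Q,X_{Q'}\rangle^t$, so (7) and (8) apply.

For (ii), first let $A$ be scalar. By (i), each of the sets $\{Q:\pm AX_Q^{\otimes t}>\beta^t\}$ has density less than $\rho$. In general let $g$ be a standard Gaussian vector in the target space. For fixed $Q$, the events
$$|\langle g,AX_Q^{\otimes t}\rangle|\ge\tfrac12\|AX_Q^{\otimes t}\|\qquad\text{and}\qquad\|A^\top g\|\le2$$
hold together with probability at least $0.6-0.25>1/3$. Apply the scalar case to $A^\top g$ and average over $g$.

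For (iii) and (iv) we may take $A$ scalar, by summing over coordinates. The left side of (iii) is at most the largest eigenvalue of the matrix $\big(\langle X_Q,X_{Q'}\rangle^t/\mathcal C\big)$. By (8), and (7) for $\mathcal F=\mathcal S_m$, every absolute row sum of this matrix is at most $\beta^{2t}$.

For $t\ge3/\eta$, part (iii) gives $b^{t-1}\sigma(AX^{\otimes t})\le(b\beta)^t\le1/N$, which proves (iv). For the remaining, bounded, values of $t$ we show that
$$\sigma(AX^{\otimes t})^2\le m^{O(1)}N^{-(t+1)/2}.\tag{9}$$
This suffices, since it bounds the left side of (iv) by $m^{O(1)}N^{-1/2}(\sqrt N/k)^{(t-1)/2}$.

The vector $X_Q$ is the orthogonal projection of $\varphi_Q$ onto $\mathcal V$. Expanding in the entries of $\varphi_Q$ and their conjugates therefore gives
$$AX_Q^{\otimes t}=N^{-t/2}\sum_wa_w\,\imath^{\sum_le_lx_lQx_l^\top},\qquad\sum_w|a_w|^2\le1.$$
Here $w=(x_1,\dots,x_t;e_1,\dots,e_t)$ with $e_l=\pm1$. The *type* of $w$ is $B=\sum_le_lx_l^\top x_l$, with its diagonal read modulo 4 and its other entries modulo 2. The phase depends only on the type, and type 0 gives a constant.

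The phases of types $B$ and $B'$ are orthogonal as functions of $Q$, unless $B-B'$ is diagonal with no entry equal to 2. In that case $B-B'$ has at most $2t$ nonzero entries, because its rank is at most $2t$. So each type is orthogonal to all but at most $(2m+1)^{2t}$ types. By Cauchy-Schwarz, (9) follows if each nonzero type comes from $O(N^{(t-1)/2})$ tuples.

Fix $B\ne0$ and the signs $e_l$. A tuple is the same as a linear map $\Lambda:\mathbb F_2^m\to\mathbb F_2^t$, given by $v\mapsto(x_lv^\top)_l$. The set
$$W=\{v:\ vB=0\bmod2,\ \ vBv^\top=0\bmod4\}$$
is a proper subspace determined by $B$. It contains $\ker\Lambda$, so it has codimension at most $t$, and $\Lambda(W)$ is a proper subspace of the image of $\Lambda$.

Since $\Lambda v\cdot\Lambda v'=vBv'^\top\bmod2$, the space $\Lambda(W)$ is also orthogonal to that image. Hence $\dim\Lambda(W)\le(t-1)/2$. There are at most $2^{t^2}$ choices for $\Lambda(W)$, then $N^{(t-1)/2}$ for $\Lambda$ on $W$, and $2^{t^2}$ for $\Lambda$ on a fixed complement of $W$. ∎

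We next pass from one column to the superposition. For $J\subseteq\{1,\dots,k\}$ put $Z_J=\sum_{j\in J}\alpha_jX_{Q_j}$. For a polynomial $P$ from $\mathcal V$ to a Euclidean space, write
$$\|P\|_J^2=\mathbb E\|P(Z_J)\|^2,\qquad\sigma_J(P)=\sigma(P(Z_J)).$$
For $j\in J$, Taylor's formula reads
$$P(Z_J)=\sum_{t\ge0}\frac{\alpha_j^t}{t!}\,\nabla^tP(Z_{J-j})\,X_{Q_j}^{\otimes t}.\tag{10}$$

**Lemma 5.** *Let $P$ have degree at most $q\le D$, let $|J|\ge k/2+q$, and let $j\in J$. Then*
$$\tfrac12\|\nabla P\|_{J-j}\le\|\nabla P\|_J\le2\|\nabla P\|_{J-j},\tag{11}$$
$$b^{-1}\|\nabla P\|_J\le\sigma_J(P)\le2\sqrt{k/N}\,\|\nabla P\|_J,\tag{12}$$
$$\|\nabla^tP\|_{J-j}\le2b^t\sigma_J(P)\qquad(t\ge1).\tag{13}$$

*Proof:* We use induction on $q$, the case $q=0$ being trivial. Put $g_j=\|\nabla P\|_{J-j}$. Applying (12) on $J-j$ to the derivatives of $P$ gives
$$\|\nabla^tP\|_{J-j}\le b^{t-1}g_j.\tag{14}$$
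Apply (10) to $\nabla P$. By Lemma 4(iii) and (14), the terms with $t\ge1$ have total $L^2$ norm at most $g_j\sum_{t\ge1}(b\beta)^t/t!\le g_j/2$. This proves (11).

Let $v_j$ be the $L^2$ norm of $P(Z_J)-\mathbb E_{Q_j}P(Z_J)$. In (10) the term $t=1$ has norm $g_j/\sqrt{2N}$. By Lemma 4(iv) and (14), the centered terms with $t\ge2$ have total norm at most $g_j/(10\sqrt N)$. Thus
$$\frac{g_j}{2\sqrt N}\le v_j\le\frac{g_j}{\sqrt N}.$$

Now $P(Z_J)$ is a sum of functions of at most $q$ of the $Q_j$. Its orthogonal Hoeffding decomposition [15] therefore has components $P_I$ only for $|I|\le q$. We have $\sigma_J(P)^2=\sum_{I\ne\emptyset}\|P_I\|^2$ and $\sum_jv_j^2=\sum_I|I|\,\|P_I\|^2$, so
$$\sigma_J(P)^2\le\sum_{j\in J}v_j^2\le q\,\sigma_J(P)^2.$$
With (11), this gives the upper bound in (12). It also gives $\|\nabla P\|_J^2\le32q(N/k)\sigma_J(P)^2$, and the lower bound follows because $32q\le m^2$. Finally, (11), (12) and (14) imply (13). ∎

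*Proof of Theorem 3:* Each sum $\sum_{j\in J}\alpha_j\varphi_{Q_j}$ differs from $Z_J$ by a fixed vector, so a test may be viewed as a polynomial on $\mathcal V$. Statement (E3) follows from (12).

For (E1), take expectations in (10) with $j=1$, with and without the condition $Q_1\in\mathcal F$. By (13) and Lemma 4(i), the two means differ by at most
$$\sum_{t\ge1}\frac{2b^t\sigma(P)\cdot2\beta^t}{t!}\le N^{-\eta/4}\sigma(P).$$

For (E2) we prove a stronger claim by induction on $q$. Let $P$ and $J$ be as in Lemma 5, and let $M_j=\mathbb E[P(Z_J)\mid Q_1,\dots,Q_j]$ for $0\le j\le k$. We claim that
$$\Pr\Big[\max_j\|M_j\|>m^{3q}\|P\|_J\Big]\le3^q\lambda,\qquad\lambda=7kD\rho.\tag{15}$$
Since $D=O(m)$, applying (15) to a centered test gives (E2).

The claim is trivial if $q=0$ or $\|P\|_J=0$. Otherwise normalize $\|P\|_J=1$ and put $\tau=m^{3(q-1)}$. For $j\in J$, (10) gives
$$\Delta_j:=M_j-M_{j-1}=\sum_{t=1}^q\frac{\alpha_j^t}{t!}\,G_{t,j}\big(X_{Q_j}^{\otimes t}-\mathbb EX^{\otimes t}\big),$$
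where $G_{t,j}=\mathbb E[\nabla^tP(Z_{J-j})\mid Q_1,\dots,Q_{j-1}]$.

Let $j^*$ be the last index in $J$ with $\alpha_{j^*}=\alpha_j$. Given $Q_1,\dots,Q_{j-1}$, the sums $Z_{J-j}$ and $Z_{J-j^*}$ have the same law. So $G_{t,j}$ is a value of the martingale associated with $\nabla^tP(Z_{J-j^*})$, and there are at most two possible indices $j^*$.

Call $j$ *regular* if $\|G_{t,j}\|\le2\tau b^t$ for all $t$. This event is determined by $Q_1,\dots,Q_{j-1}$. By (13) and the induction hypothesis, every $j\in J$ is regular except with probability
$$2\sum_{t=1}^q3^{q-t}\lambda=(3^q-1)\lambda.$$

For regular $j$, the covariance of $X$ and Lemma 4(iv) bound the conditional second moment of $\Delta_j$ by $4\tau^2b^2/N=4\tau^2m^2/k$. By Lemma 4(i) and (ii), except with conditional probability $6D\rho$,
$$\|\Delta_j\|\le10\tau\sum_{t\ge1}(b\beta)^t/t!\le\tau.$$

Let $\Delta_j'=\Delta_j$ if $j$ is regular and $\|\Delta_j\|\le\tau$, and let $\Delta_j'=0$ otherwise. Since $\Delta_j$ has conditional mean zero, the conditional mean of $\Delta_j'$ has norm at most $4\tau m^2/k$. After centering, the $\Delta_j'$ satisfy Proposition 1 with $a=2\tau$ and $V=4\tau^2m^2$. Their centered partial sums therefore stay below $\tau m^3/2$, except with probability $2e^{-m^2}\le\rho$.

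Outside all these exceptional events,
$$\max_j\|M_j\|\le1+4\tau m^2+\tau m^3/2\le m^{3q}.$$
Their total probability is at most $(3^q-1)\lambda+6kD\rho+\rho\le3^q\lambda$, which proves (15). ∎

## VI. Tests of Logarithmic Degree

When the degree is proportional to $\log N$ it does change the exponent. For $\kappa\le3/5$ we can determine the change exactly.

**Theorem 4.** *Fix $1/2<\kappa\le3/5$, $0<\gamma<8\kappa-4$ and $\epsilon>0$. Let $D=\lfloor\gamma m\rfloor$ and $\theta'=\theta(\kappa-\gamma/8)$. Then parts (a) and (b) of Theorem 2 hold with $\rho=\mathcal C^{-\theta'+\epsilon}$. Conversely, there is a partition of $\mathcal S_m$ into at most $\mathcal C^{\theta'+\epsilon}$ regions of equal size, each having a test of degree at most $D$ and contrast $\mathcal C^{\Omega(1)}$.*

*Proof:* The lower bounds follow as in Theorem 2, with (C2) in place of (C1). Condition (C2), with $\theta'/2$ in place of $\epsilon$, also makes Lemmas 4 and 5 available at degree $D$.

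For the converse, prescribe the first $d=\lceil(2\kappa-1-\gamma/4+\zeta)m\rceil$ rows, with $\zeta>0$ small. This gives $\mathcal C^{\theta'+O(\zeta)+o(1)}$ cells. Let $\mathcal F$ be one of them, and put $n=m-d$, $\ell=\lfloor D/2\rfloor$ and $t=2\ell$. Note that $\ell\le n$. We first bound from below the norm of
$$A=\mathbb E_{Q\in\mathcal F}X_Q^{\otimes t}-\mathbb EX^{\otimes t}.$$

Let $s=\operatorname{Re}\varphi_Q^\dagger\varphi_{Q'}$ for independent uniform $Q,Q'\in\mathcal F$. With probability $2^{-n}$ their diagonals agree. In that case
$$s=\mathbb E_{z\in\mathbb F_2^n}(-1)^{\sum_{i<j}B_{ij}z_iz_j}$$
with independent uniform bits $B_{ij}$. On expanding the power, the conditional mean of $s^{2\ell}$ is the probability that $n$ random vectors in $\mathbb F_2^{2\ell}$ are pairwise orthogonal.

There are $\prod_{i=1}^{\ell-1}(2^i+1)$ binary self-dual codes of length $2\ell$ [16, Ch. 19]. The $n$ vectors span any given one with probability at least $2^{-\ell n}/4$. Hence $\mathbb Es^{2\ell}\ge2^{\ell^2/2-\ell n-O(m)}$. Since $\ell=\Theta(m)$,
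$$(\mathbb Es^{2\ell})^{1/(2\ell)}=\Omega\big(2^{\ell/4-n/2}\big)=\Omega\big(N^{\zeta/2}k/N\big).$$
Subtracting $\|\psi\|^2\le N^{-1/2}$ from $s$ does not affect this estimate, so $\|\mathbb E_{\mathcal F}X_Q^{\otimes t}\|\ge\mathcal C^{\Omega(1)}(k/N)^\ell$. Lemma 4(i) gives $\|\mathbb EX^{\otimes t}\|\le(k/N)^\ell$. Therefore $\|A\|\ge\mathcal C^{\Omega(1)}(k/N)^\ell$.

Let $J=\{2,\dots,k\}$. Take the polynomial $P$ of degree $t$ with $\nabla^tP=A$ and $\mathbb E\nabla^iP(Z_J)=0$ for all $i<t$. It is obtained by choosing the lower coefficients in decreasing order of degree. By (10), conditioning on $Q_1\in\mathcal F$ shifts its mean by $\|A\|^2/t!$.

Applying (12) on $J$ to the successive derivatives gives $\|\nabla P\|_J\le(2\sqrt{k/N})^{t-1}\|A\|$. Then (11) and (12) give $\sigma(P)\le2^{t+1}(k/N)^\ell\|A\|$. The contrast is at least
$$\frac{\|A\|\,(N/k)^\ell}{2^{t+1}\,t!}=\mathcal C^{\Omega(1)},$$
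because $2^{t+1}t!=\mathcal C^{o(1)}$. ∎

The converse in Theorem 4 concerns contrast only. We do not claim a matching peak search at logarithmic degree.

## VII. Conclusion

For the full Reed-Muller Sieve with random support, entries $\pm1$ and sparsity $N^\kappa$, $1/2<\kappa<1$, local detection extends from single positions to regions of density $\mathcal C^{-\theta(\kappa)+o(1)}$. Tests of degree $o(\log N)$ cannot extend it further, and the same exponent gives the number of such tests needed by a peak search. Restricted versions of the shift-and-multiply statistic achieve both exponents. For $\kappa\le3/5$ and $\gamma<8\kappa-4$, degree $\gamma\log N$ replaces $\kappa$ by $\kappa-\gamma/8$ in the density exponent. The exact exponent at logarithmic degree for $\kappa>3/5$, and the exponents for the smaller Delsarte-Goethals sieves, are not determined here.

## References

[1] R. Calderbank, S. Howard, and S. Jafarpour, "Sparse reconstruction via the Reed-Muller sieve," arXiv:1004.2926, 2010.

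[2] S. Howard, R. Calderbank, and S. Searle, "A fast reconstruction algorithm for deterministic compressive sensing using second order Reed-Muller codes," in *Proc. CISS*, 2008.

[3] R. Calderbank and A. Thompson, "CHIRRUP: a practical algorithm for unsourced multiple access," arXiv:1811.00879, 2018.

[4] R. Fourquet and C. Tavernier, "An improved list decoding algorithm for the second order Reed-Muller codes and its applications," *Des. Codes Cryptogr.*, vol. 49, 2008.

[5] Z. Gao and R. Calderbank, "The value of duplicate measurements when decoding second-order Reed-Muller codes," arXiv:2609.24647, 2026.

[6] S. Arunachalam, A. Dutt, S. Grewal, and A. Gupte, "Marton's conjecture in polynomial time," arXiv:2609.20771, 2026.

[7] D. Kunisky, A. S. Wein, and A. S. Bandeira, "Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio," arXiv:1907.11636, 2019.

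[8] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao, "Statistical algorithms and a lower bound for detecting planted cliques," *J. ACM*, vol. 64, 2017.

[9] R. Meshulam, "On two extremal matrix problems," *Linear Algebra Appl.*, vol. 114/115, 1989.

[10] F. Ihringer and K. Metsch, "Large $\{0,1,\ldots,t\}$-cliques in dual polar graphs," arXiv:1510.01697, 2015.

[11] K.-U. Schmidt and C. Weiß, "The linear programming optimum for packings in classical association schemes," arXiv:2508.12806, 2025.

[12] N. Alon and V. Rödl, "Sharp bounds for some multicolor Ramsey numbers," *Combinatorica*, vol. 25, 2005.

[13] J. H. Kim and V. H. Vu, "Concentration of multivariate polynomials and its applications," *Combinatorica*, vol. 20, 2000.

[14] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, 1994.

[15] B. Efron and C. Stein, "The jackknife estimate of variance," *Ann. Statist.*, vol. 9, 1981.

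[16] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*. North-Holland, 1977.
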